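# Self-Diversification in Cascading Bandits: UCB Attains Half of the Optimal Click Rate in the Limit under Generic Positive Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Cascading bandits are analyzed under the assumption that items attract the user independently. They are run on populations where attractions are correlated, and there the $K$ most attractive items can earn only a $1/K$ fraction of the optimal clicks. We show that the standard UCB algorithms remove this redundancy on their own. Suppose that skipping an item never makes another item more likely to be attractive, and that the conditional click probabilities lie in $(0,1)$ and have no ties. Then CascadeUCB1 and CascadeKL-UCB almost surely converge to a list that earns at least $K/(2K-1)$ of the optimal click rate. This constant is tight for CascadeUCB1. If the algorithms count impressions instead of examinations, the condition on skipping is not needed. The guarantee extends to CascadeLinUCB with linearly independent features and a growing confidence radius, and it can fail with low-dimensional features. These guarantees are asymptotic. We also show that when each user follows a linear model with features in general position, some single linear score earns $1-1/e$ of the optimum.

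## 1 INTRODUCTION

In the *cascade model* [6], a user reads a list of $K$ items from the top and clicks on the first one that attracts them. *Cascading bandits* [5, 10] learn such a list from clicks. The standard algorithms estimate one attraction probability per item and sort the items by upper confidence bounds (UCBs). This design is justified by independence, under which the best list consists of the $K$ most attractive items.

Zong et al. [19] tested cascading bandits on restaurant, music, and movie data. They drew a random user at each step, so attractions were correlated, and they measured regret against a greedily diversified list. They noted that their analysis does not cover this setting and left it open.

There is a good reason to expect failure. If the $K$ most attractive items appeal to the same users, showing all of them is no better than showing one. An algorithm that learns every attraction probability correctly can therefore lose a factor of $K$.

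But under correlation, a cascading bandit does not learn these probabilities. It observes an item only when the user has skipped everything above it. A redundant item is thus observed on users who dislike it, and its estimate falls. The estimates determine the order, and the order determines what is estimated. It is not obvious that this loop settles, or that it settles on a good list. The usual analysis does not apply, because the confidence intervals have no fixed quantity to cover.

We make four contributions. First, we prove that the loop converges almost surely whenever placing more items above an item cannot raise its mean feedback, and the means lie in $(0,1)$ without ties. Second, we show that the limit earns at least $K/(2K-1)>1/2$ of the optimal click rate. This covers the unmodified algorithms under generic positive dependence, and a variant that counts impressions under generic dependence of any sign. Third, we identify all possible limits of CascadeUCB1 and show that the constant is tight. Finally, we show that low-dimensional linear generalization can destroy the guarantee, although a good linear score exists for generic low-rank populations.

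We know of no earlier constant-factor guarantee for these algorithms under correlated attractions. Our convergence results concern the limit on a fixed instance. We do not bound the time to reach it.

Section 2 defines the model and the algorithms. Section 3 presents the main results, and Section 4 treats linear generalization. Related work is in Section 5, conclusions are in Section 6, and the proofs are in the Appendix.

## 2 BACKGROUND

### 2.1 Cascade Model with Correlated Attractions

The ground set is $E=\{1,\dots,L\}$, and lists contain $K<L$ distinct items. At step $t$, the attraction weights $w_t\in\{0,1\}^E$ are drawn i.i.d. from a distribution $P$, which need not be a product. The agent shows a list $A_t$ and sees the position of the first attractive item, if any.

Let $f(S)$ be the probability that $S$ contains an attractive item, and let $f^*=\max_{|S|=K}f(S)$. For $e\notin S$, define

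$$\Delta(e\mid S)=f(S\cup\{e\})-f(S),\qquad h(e\mid S)=\frac{\Delta(e\mid S)}{1-f(S)}.$$

If $e$ is placed directly below $S$, then $\Delta(e\mid S)$ is the probability that it is clicked. The *hazard* $h(e\mid S)$ is that probability given that $e$ is examined. For a list $A=(a_1,\dots,a_K)$, we write $A_{<k}=\{a_1,\dots,a_{k-1}\}$.

### 2.2 Feedback

We treat several kinds of feedback together. Let $S_t(e)$ be the set of items above $e$ in $A_t$. Given the history, each listed item is *observed* with probability at least some $q>0$. Unlisted items are not observed. An observation is a number $Y_t(e)\in[0,1]$. Given the history and given that $e$ is observed, its mean is $\mu(e\mid S_t(e))$ for a fixed function $\mu$. The two main cases are:

- **Cascade counting.** An item is observed when it is examined, and $Y_t(e)=w_t(e)$. This is the rule of [10, 19]. Here $\mu=h$, and $q>0$ exists if all hazards are below one.
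- **Impression counting.** Every listed item is observed, and $Y_t(e)$ indicates a click on it. This gives the plain click-through rate. Here $\mu=\Delta$.

### 2.3 Algorithms

Let $N_t(e)$ be the number of observations of $e$ before step $t$. Let $m_t(e)$ be their average, or zero if there are none. Each algorithm lists the $K$ items with the largest indices $U_t(e)$ in decreasing order, and breaks ties by a fixed rule. We consider three indices.

- **UCB1:** $U_t(e)=m_t(e)+\sqrt{1.5\log t/N_t(e)}$.
- **KL-UCB:** $U_t(e)$ is the largest $u\le1$ with $N_t(e)\,\mathrm{kl}(m_t(e),u)\le\log t+3\log\log t$, where $\mathrm{kl}$ is the Bernoulli divergence and $t\ge3$.
- **LinUCB:** $U_t(e)=\min\{x_e^\top\bar\theta_t+c_t\|x_e\|_{\Lambda_t^{-1}},1\}$, where $x_e\in\mathbb R^d$ are item features, $\sigma>0$, and
$$\Lambda_t=I+\sigma^{-2}\sum_eN_t(e)x_ex_e^\top,\qquad\bar\theta_t=\sigma^{-2}\Lambda_t^{-1}\sum_eN_t(e)m_t(e)x_e.$$

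In the first two cases, an item with no observations has index $+\infty$. With cascade counting, these algorithms are CascadeUCB1, CascadeKL-UCB [10], and CascadeLinUCB [19].

The radius in [19] is tuned to a fixed horizon. We use the growing radius $c_t=\log t$. Except in Section 4, **we assume that the features of LinUCB are linearly independent**. Any features acquire this property when a one-hot item identifier of arbitrarily small positive weight is appended.

## 3 SELF-DIVERSIFICATION

### 3.1 Assumptions

The conditions below apply to all conditioning sets of size less than $K$.

**Assumption 1 (diminishing feedback).** If $S\subseteq S'$ and $e\notin S'$, then $\mu(e\mid S)\ge\mu(e\mid S')$.

**Assumption 2 (nondegeneracy).** All values of $\mu$ lie in $(0,1)$. For distinct $e,e'\notin S$,
$$\mu(e\mid S)\ne\mu(e'\mid S)\qquad\text{and}\qquad\mu(e\mid S)\ne\mu(e'\mid S\cup\{e\}).$$

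With impression counting, Assumption 1 holds for every $P$, and Assumption 2 holds for Lebesgue-almost every $P$.

With cascade counting, Assumption 1 is a form of positive dependence. It says that any two items are nonnegatively correlated among the users who skip a given set. Besides the independent model, it covers the following populations.

- *Independent interests.* A user has each topic independently, and each of their topics $j$ independently makes item $e$ attractive with probability $p_{je}$. Then $1-h(e\mid S)=\prod_j(1-\pi_j(S)p_{je})$, where $\pi_j(S)$ is the posterior probability of topic $j$ after skipping $S$. This posterior is nonincreasing in $S$. The items may overlap in any pattern.
- *Rare clicks.* With probability $\alpha$, the weights come from an arbitrary distribution $P_0$ with full support. Otherwise nothing is attractive. Then $h(e\mid S)=\alpha\Delta_0(e\mid S)/(1-\alpha f_0(S))$, where $\Delta_0$ and $f_0$ refer to $P_0$. Since $\Delta_0$ strictly decreases in $S$, Assumption 1 holds for all $\alpha$ below a threshold that depends on $P_0$.

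### 3.2 Main Results

For a list $A$, let $\mu_k=\mu(a_k\mid A_{<k})$. We call $A$ *stable* if

$$\mu_1>\mu_2>\dots>\mu_K>\mu(e\mid A_{<K})\qquad\text{for all }e\notin A.$$

A stable list is sorted by the feedback that it generates, and no other item would do better in its last position.

**Theorem 1.** Under Assumptions 1 and 2, run any algorithm of Section 2.3. Almost surely, there is a stable list $A$ that is shown in all but $o(n)$ of the first $n$ steps. For the UCB1 index, the first $K-1$ positions eventually stop changing, and the number of exceptions is $O(\log n)$.

The limit $A$ is random. The next theorem bounds its value. The *limiting click rate* is the limit of the number of clicks in $n$ steps divided by $n$.

**Theorem 2.** For any algorithm of Section 2.3, the following statements hold almost surely.

(a) With cascade counting, if $h$ satisfies Assumptions 1 and 2, the limiting click rate exists and is at least
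$$\frac K{2K-1}\,f^*.$$

(b) With impression counting, the same holds for every $P$ such that $\Delta$ satisfies Assumption 2.

(c) Fix $\epsilon\in(0,1/2]$ and draw independent uniform $\xi_e\in(0,1)$ once. Use impression counting with the observations $(1-\epsilon)Y_t(e)+\epsilon\xi_e$. Then, for every $P$, the limiting click rate exists and is at least $\frac K{2K-1}(f^*-2K\epsilon)$.

For CascadeUCB1, the set of limits and the constant are exact.

**Theorem 3.** If $h$ satisfies Assumptions 1 and 2, every stable list is the limit of CascadeUCB1 with positive probability. For every $K\ge2$ and $\delta>0$, there is such an instance on which the limiting click rate is at most $\big(\frac K{2K-1}+\delta\big)f^*$ with positive probability.

### 3.3 Analysis and Discussion

The proof of Theorem 1 fixes the list one position at a time. Suppose that a prefix $B$ has settled, and call the highest-ranked remaining item the *leader*.

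First, the leader sits directly below $B$. By Assumption 1, this is the most favorable position available to it, so its estimate does not drift down. Second, the largest remaining index gains at least as much as the index of the leader. This holds even if the lead changes at every step, and it prevents similar items from dragging one another down together. Third, the upward drift vanishes only at the finitely many levels $\mu(e\mid B)$. Hence the leader's estimate settles at one of them, which identifies the next item.

Items can have very different numbers of observations, so their estimates move at very different speeds. We handle this by rescaling time. Once all $K$ positions have settled, we show that the other items are tested one at a time. They cannot hide one another, and this forces stability.

Theorem 2 depends on the censoring in the feedback. If the agent saw the weights of all listed items, it would converge to the $K$ most attractive ones, which can earn a fraction arbitrarily close to $1/K$ (Section 4). With less information, it earns more than half. Under independence, the only stable list for cascade counting is optimal, in agreement with [10].

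Assumption 1 cannot simply be dropped from Theorem 1. Suppose that $K\ge2$ and each user likes exactly one item, chosen almost uniformly. Then the second hazard of every list exceeds the first, and cascade counting has no stable list.

## 4 LINEAR GENERALIZATION

Theorem 2 can fail when the features are linearly dependent, even if they predict the attraction probabilities perfectly.

Consider independent topics, where an item attracts the user exactly when the user has one of its topics. Let $K$ items share a topic of probability $\alpha+\alpha^2$. Let $K-1$ other items have separate topics of probability $\alpha$. Give every item a private topic with a generic probability below $\alpha^3$, so that Assumptions 1 and 2 hold. As $\alpha\to0$, the $K$ most attractive items earn $(1+o(1))\alpha$, while $f^*=(1+o(1))K\alpha$.

Now run CascadeLinUCB with $d=1$ and $x_e=f(\{e\})$. Before clipping, all indices are the same positive multiple of $x_e$. This multiple is at most $1+o(1)$ as $t\to\infty$, because $h(e\mid S)\le x_e$. So clipping eventually stops, and the algorithm shows the $K$ most attractive items forever.

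These features say nothing about which users like an item. The features in [19] do, since they come from a factorization of the user-item matrix. When such a factorization is exact and generic, sorting by one linear score can match the $1-1/e$ guarantee of the greedy benchmark.

**Theorem 4.** Let $L>d$, and let every $d+1$ of the feature vectors be affinely independent. Suppose that each user has a random vector $\theta$, and that given $\theta$ the items are attractive independently with probabilities $x_e^\top\theta\in[0,1]$. Then there is $\vartheta\in\mathbb R^d$ such that the set $A$ of $K$ items with the largest scores $x_e^\top\vartheta$ is unique and satisfies $f(A)\ge(1-1/e)f^*$.

Roughly, $\vartheta$ is the average vector of the users whom the list fails to satisfy. Theorem 4 is an existence result. We do not claim that the algorithms of [19] find this vector.

## 5 RELATED WORK

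Cascading bandits were introduced by Kveton et al. [10] and Combes et al. [5], and linear features were added by Zong et al. [19]. Zhong et al. [18] analyzed Thompson sampling, and Vial et al. [17] found the minimax regret up to logarithmic factors. These analyses assume independent attractions. Gupta et al. [8] make attraction depend on the higher-ranked items, through a known topic model that their algorithm uses.

Other algorithms are designed for correlated users. Ranked bandits [14, 16] keep one learner per position, and Pasteris et al. [12] sample the list from a single learned distribution. Both approaches achieve the factor $1-1/e$ with finite-time bounds, which is a stronger guarantee than ours. Kohli et al. [9] study per-position learners that ignore redundancy and use multiple clicks. Simchowitz et al. [15] show that identifying the exact optimum can require exhaustive search. Our question is what the standard cascade algorithms achieve when their model is wrong.

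Our proofs use several known ideas. The step from stability to $K/(2K-1)$ is the argument of Nemhauser et al. [11] for interchange heuristics. The use of a monotone quantity with finitely many critical values comes from stochastic approximation [3]. Stable lists resemble Berk–Nash equilibria of an agent with a misspecified model [7]. Analytis et al. [2] prove that rankings settle in rich-get-richer processes driven by cumulative scores. Our setting has averages, a truncated list, and exploration.

Theorem 4 uses pipage rounding [1]. Its score is related to the rule of Chen and Karger [4], who rescore the items at each position as if all earlier ones had failed. Peng et al. [13] describe the diversity of optimal long lists when items have disjoint types.

## 6 CONCLUSIONS

Under generic positive dependence, the standard UCB algorithms for cascading bandits converge and earn more than half of the optimal click rate. The bias caused by censored feedback is what diversifies their lists. With impression counting, positive dependence is not needed.

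This answers the question of [19] only in part. We do not know whether cascade counting earns a constant fraction under arbitrary dependence, and we have no bound on the time to convergence. Our proof does not cover Thompson sampling, whose indices move too much between steps. Finally, linearly independent features require $d\ge L$. Whether a simple variant of CascadeLinUCB can learn the score of Theorem 4 in low dimension remains open.

# Appendix

## A Proof of Theorem 1

### A.1 Notation and Almost Sure Facts

Let $O_t(e)$ indicate that $e$ is observed at step $t$, and let $q_t(e)$ be its conditional mean given the history. Let $\bar\mu_t(e)$ be the average of $\mu(e\mid S_s(e))$ over the steps $s<t$ at which $e$ is observed. We have

$$m_{t+1}(e)-m_t(e)=\frac{O_t(e)\,(Y_t(e)-m_t(e))}{N_t(e)+1}.$$

For a listed item, the conditional mean of this increment is

$$g_t(e)=\frac{q_t(e)\,\big(\mu(e\mid S_t(e))-m_t(e)\big)}{N_t(e)+1}.$$

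The following facts hold almost surely for every item $e$.

- **(F1)** The number of steps before $t$ at which $e$ is listed is at most $(1+o(1))N_t(e)/q+O(1)$.
- **(F2)** If $N_t(e)\to\infty$, then $m_t(e)-\bar\mu_t(e)\to0$.
- **(F3)** For every tuple $B$ of fewer than $K$ items, the following series converges:
$$\sum_t\mathbf 1\{A_t\text{ starts with }(B,e)\}\,\big(m_{t+1}(e)-m_t(e)-g_t(e)\big).$$

Fact (F1) follows from Lévy's extension of the Borel–Cantelli lemma: $N_t(e)/\sum_{s<t}q_s(e)\to1$ whenever the denominator diverges. For the other two, note that $\sum_tO_t(e)/(N_t(e)+1)^2\le\pi^2/6$. Hence the series in (F3) is an $L^2$-bounded martingale. So is $\sum_tO_t(e)(Y_t(e)-\mu(e\mid S_t(e)))/(N_t(e)+1)$, and Kronecker's lemma gives (F2).

We fix a sample path on which these facts hold. The rest of the proof is deterministic, and its constants may depend on the path. By (F2) and Assumption 2, if $N_t(e)\to\infty$, then $m_t(e)$ eventually stays in a compact subset of $(0,1)$.

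### A.2 Properties of the Indices

**Lemma 1.** Let $D_t(e)=U_t(e)-m_t(e)$. Each index of Section 2.3 has the following properties.

- **(I1)** If $N_t(e)$ is bounded, then $\liminf U_t(e)\ge1$. Otherwise $\liminf D_t(e)\ge0$.
- **(I2)** Fix $\epsilon>0$. Along the steps with $N_t(e)\ge\epsilon t$, we have $D_t(e)=o(1)$ and $D_{t+1}(e)-D_t(e)=o(1/t)$.
- **(I3)** Suppose that one list is shown in all but $o(n)$ of the first $n$ steps. Then there are $\rho_t\ge0$ with $\sum_{s=t}^{2t}\rho_s\to0$ such that, for large $t$, every item that is not observed at step $t$ and has $U_t(e)\le1$ satisfies $U_{t+1}(e)\le U_t(e)+\rho_t$.

*Proof for UCB1 and KL-UCB.* Let $\beta_t$ be $1.5\log t$ or $\log t+3\log\log t$, respectively, and let $z_t=\sqrt{\beta_t/N_t(e)}$. Property (I1) is immediate.

If $N_t(e)\ge\epsilon t$, then $z_t=o(1)$ and $z_{t+1}-z_t=O(z_t/t)$. This proves (I2) for UCB1. For KL-UCB, write $\mathrm{kl}(m,m+x)=x^2\psi(m,x)$, where $\psi$ is smooth and positive. Apply the implicit function theorem to $x\sqrt{\psi(m,x)}=z$. For $m$ in a compact subset of $(0,1)$ and small $z$, it gives $D_t(e)=\phi(m_t(e),z_t)$, where $\phi$ is smooth and $\phi(m,0)=0$. Thus $\partial_m\phi=O(z)$ and $\partial_z\phi=O(1)$. Since $m_t(e)$ moves by $O(1/t)$, (I2) follows.

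For an item as in (I3), we have $D_t(e)\le1$ and $D_{t+1}(e)\le D_t(e)\beta_{t+1}/\beta_t$. For KL-UCB, the second bound follows from the convexity of $\mathrm{kl}(m,\cdot)$. So we can take $\rho_t=\beta_{t+1}/\beta_t-1=O(1/(t\log t))$.

*Proof for LinUCB.* We drop the subscript $t$ where it is clear. Let $X$ have rows $x_e^\top$. Linear independence lets us define

$$Q=\sigma^2(XX^\top)^{-1},\qquad R=(Q+\mathrm{diag}(N))^{-1}.$$

Then $X\Lambda^{-1}X^\top=\sigma^2R$, and the vector of predictions is $\hat m=X\bar\theta=m-RQm$. Since $0\prec R\preceq Q^{-1}$, both $R$ and $\hat m$ are bounded. Also, $R_{ee}\ge1/(Q_{ee}+N(e))$.

The identity $N(e)R_{ee'}=\mathbf 1\{e=e'\}-(QR)_{ee'}$ gives $R_{ee'}=O(1/(N(e)+1))$. By symmetry, the same identity then gives

$$R_{ee'}=O\!\left(\frac1{(N(e)+1)(N(e')+1)}\right)\ \ (e\ne e'),\qquad R_{ee}=\frac1{N(e)}+O\!\left(\frac1{N(e)^2}\right).$$

In particular, $\hat m(e)=m(e)+O(1/(N(e)+1))$. These bounds and $c_t\to\infty$ prove (I1).

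An observation $Y$ of item $e'$ changes $\hat m(e)$ and $R_{ee}$ by

$$\frac{R_{ee'}(Y-\hat m(e'))}{1+R_{e'e'}}\qquad\text{and}\qquad-\frac{R_{ee'}^2}{1+R_{e'e'}}.$$

Let $N(e)\ge\epsilon t$. Then $D_t(e)=o(1)$, and clipping is eventually inactive. An observation of $e$ changes $\hat m(e)-m(e)$ by $O(t^{-2})$. An observation of $e'\ne e$ changes it by $O(1/(t(N(e')+1)))$. This is $o(1/t)$, because items with bounded counts are eventually never observed. The width $c_t\sigma\sqrt{R_{ee}}$ changes by $O(t^{-3/2}\log t)$. This proves (I2).

Now assume the hypothesis of (I3). By (F1), the items of the limit list have counts of order $t$. By (I2), their indices are eventually below one. For large $t$, the limit list is shown at some step $s\in[t/2,t]$. At that step all indices are below one, so $c_s^2R_{ee}=O(1)$ for every $e$. Hence $N_t(e)=\Omega(\log^2t)$ for every $e$. The index of an unobserved item therefore grows by at most

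$$\rho_t=\frac C{\log^2t}\sum_{e'}\frac{O_t(e')}{N_t(e')+1}+\frac C{t\log t}$$

for some constant $C$. The sum of these terms from $t$ to $2t$ is $O(1/\log t)$. ∎

### A.3 Fixing One More Position

**Lemma 2.** Let $B$ be a possibly empty tuple of fewer than $K$ items. Suppose that the list starts with $B$ in all but $o(n)$ of the first $n$ steps. Then there is an item $a$ such that the list starts with $(B,a)$ in all but $o(n)$ of the first $n$ steps.

*Proof.* Let the leader $\ell_t$ be the highest-ranked item outside $B$ at step $t$. The leader is always listed.

**Step 1: Rescaled limits.** Take any sequence of integers $T_i\to\infty$. The functions

$$s\mapsto N_{\lceil sT_i\rceil}(e)/T_i\qquad\text{and}\qquad s\mapsto N_{\lceil sT_i\rceil}(e)\,m_{\lceil sT_i\rceil}(e)/T_i,$$

set to zero at $s=0$, are nondecreasing and 1-Lipschitz up to an error of $1/T_i$. By the Arzelà–Ascoli theorem, along a subsequence they converge uniformly on $[0,2]$ to continuous functions $n_e$ and $y_e$, for all $e$. We call this a *rescaled limit* and work along the subsequence.

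An item $e\notin B$ is *active* at $s$ if $n_e(s)>0$. Each such item is active on an interval $(s_e,2]$, which may be empty. On this interval, let $z_e=y_e/n_e$. By (I2), both $m_{\lceil sT_i\rceil}(e)$ and $U_{\lceil sT_i\rceil}(e)$ converge to $z_e(s)$, uniformly on compact subsets of $(s_e,2]$.

By (F1), an item outside $B$ that is inactive at $s$ is listed in $o(T_i)$ of the first $sT_i$ steps. So some item is active at every $s>0$, and we can define

$$M(s)=\max\{z_e(s):e\text{ is active at }s\}.$$

An active item has a number of observations of order $T_i$. All but $o(T_i)$ of them are made with $S_t(e)\supseteq B$. Assumption 1 and (F2) give

$$z_e(s)\le\mu(e\mid B).\tag{1}$$

**Step 2: The maximum rises.** We claim that, for $0<s<s'\le2$,

$$M(s')-M(s)\ \ge\ \frac q2\,\limsup_i\frac1{T_i}\sum_{sT_i\le t<s'T_i}\big|\mu(\ell_t\mid B)-M(t/T_i)\big|.\tag{2}$$

First suppose that the same set $W$ is active throughout $[s,s']$. Let $\hat M_t=\max_{e\in W}U_t(e)$. Then $\hat M_t=M(t/T_i)+o(1)$ uniformly over the window. Call a step *good* if the list starts with $B$ and $\ell_t\in W$.

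Only $o(T_i)$ steps in the window are not good. By (I2), $\hat M_t$ changes by $O(1/T_i)$ in each step. So these steps change it by $o(1)$ in total.

In a good step, $\hat M_t=U_t(\ell_t)$ and $\hat M_{t+1}\ge U_{t+1}(\ell_t)$. By (I2),

$$\hat M_{t+1}-\hat M_t\ge m_{t+1}(\ell_t)-m_t(\ell_t)-o(1/T_i).$$

The good steps with leader $e\in W$ are exactly those at which the list starts with $(B,e)$. We sum over the window and apply (F3) to each $e\in W$. This gives

$$M(s')-M(s)\ge\limsup_i\sum_{\text{good }t}g_t(\ell_t).$$

In a good step, $S_t(\ell_t)=B$ and $m_t(\ell_t)=M(t/T_i)+o(1)$. By (1), also $m_t(\ell_t)\le\mu(\ell_t\mid B)+o(1)$. Finally, $q_t(\ell_t)\ge q$, and $N_t(\ell_t)+1$ is of order $T_i$ and at most $2T_i$. Therefore

$$g_t(\ell_t)\ge\frac q{2T_i}\big|\mu(\ell_t\mid B)-M(t/T_i)\big|-o(1/T_i).$$

This proves (2) when the active set is constant.

In general, split $[s,s']$ at the finitely many points $s_e$. On each piece $(r,r']$, the active set is constant, so (2) holds on $[r+\delta,r']$. The items active at $r$ remain active, and their functions $z_e$ are continuous. Hence $\liminf_{\delta\downarrow0}M(r+\delta)\ge M(r)$. The omitted steps contribute at most $\delta$ to the normalized sum. We let $\delta\downarrow0$ and add the pieces to get (2).

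In particular, $M$ is nondecreasing. If $M$ is constant on an interval, then its value belongs to the finite set $H=\{\mu(e\mid B):e\notin B\}$.

**Step 3: All rescaled limits agree.** Let $Z_n=\frac1n\sum_{t\le n}m_t(\ell_t)$, so that $|Z_{n+1}-Z_n|\le1/n$. By Step 2, $m_t(\ell_t)=M(t/T_i)+o(1)$ outside an arbitrarily small proportion of steps. So in every rescaled limit,

$$Z_{\lceil sT_i\rceil}\to\bar M(s):=\frac1s\int_0^sM(r)\,dr\qquad(0<s\le2).$$

The function $\bar M$ is nondecreasing, because $M$ is.

Suppose that $Z_n$ does not converge. Choose $u<u'$ strictly between its lower and upper limits, with $u\notin H$. There are times $T_i'<T_i$, tending to infinity, such that

$$Z_{T_i'}\ge u',\qquad Z_n>u\ \text{ for }T_i'\le n<T_i,\qquad Z_{T_i}\le u.$$

Take a rescaled limit along $T_i$ in which $T_i'/T_i\to r\in[0,1]$. Then $\bar M(1)=u$. If $r>0$, then $\bar M(r)\ge u'>\bar M(1)$, which contradicts monotonicity. If $r=0$, then $\bar M\ge u=\bar M(1)$ on $(0,1)$. So $\bar M$ equals $u$ there, and so does $M$. This contradicts $u\notin H$.

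Thus $Z_n$ converges to some $\lambda$, and $M\equiv\lambda$ on $(0,2)$ in every rescaled limit. Every sequence of times has a subsequence with a rescaled limit, so (2) implies

$$\frac1T\sum_{T/2\le t<T}|\mu(\ell_t\mid B)-\lambda|\to0\qquad\text{as }T\to\infty.$$

Since $H$ is finite, $\mu(\ell_t\mid B)=\lambda$ in all but $o(n)$ of the first $n$ steps. By Assumption 2, exactly one item $a$ has $\mu(a\mid B)=\lambda$. ∎

### A.4 Stability of the Limit

Applying Lemma 2 $K$ times gives a list $A$ that is shown in all but $o(n)$ of the first $n$ steps. Call a step *clean* if $A$ is shown, and call the items of $E\setminus A$ *outsiders*. For large $t$, there is a clean step in $[t/2,t]$.

By (F1), (F2), and (I2), we have $U_t(a_k)\to\mu_k$ for every $k$. Lists are sorted, so $\mu_1\ge\dots\ge\mu_K$. These inequalities are strict by Assumption 2. In clean steps, every outsider satisfies

$$U_t(e)\le\mu_K+o(1).\tag{3}$$

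Since $\mu_K<1$, property (I1) implies that $N_t(e)\to\infty$.

We claim that, for large $t$, every listed outsider has $S_t(e)\subseteq A_{<K}$. This is trivial for $K=1$. For $K\ge2$, fix $u\in(\mu_K,\mu_{K-1})$. For large $t$, the items of $A_{<K}$ have indices above $u$, and $a_K$ has an index below $u$.

Let $V_t$ be the second largest index among the outsiders, or $-\infty$ if there is only one outsider. Suppose that $V_t\le u$. Then $A_{<K}$ and the highest-ranked outsider are $K$ items that outrank all other outsiders. Those outsiders are not listed, so (I3) gives $V_{t+1}\le V_t+\rho_t$. Start from a clean step in $[t/2,t]$, where (3) holds. Induction gives $V_t\le\mu_K+o(1)<u$ for all large $t$.

Hence, eventually, at most one outsider is listed. It cannot be below $a_K$, because all $K$ items of $A$ would then outrank it. This proves the claim.

By the claim, Assumption 1, and (F2), every outsider satisfies

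$$\liminf m_t(e)=\liminf\bar\mu_t(e)\ge\mu(e\mid A_{<K}).\tag{4}$$

Together with (I1) and (3), this gives $\mu(e\mid A_{<K})\le\mu_K$. The inequality is strict by Assumption 2. So $A$ is stable.

### A.5 The Logarithmic Bound

Consider the UCB1 index. Fix an outsider $e$, and let $\nu=\mu(e\mid A_{<K})<\mu_K$. We first show that $e$ is eventually listed only in the last position. This is trivial for $K=1$, so let $K\ge2$ and take $u$ as above.

Let $s$ be a clean step in $[t/2,t]$, and let $s\le t'\le t$. Suppose that the index of $e$ is at most $u$ at steps $s,\dots,t'-1$. Then all observations of $e$ in these steps are made directly below $A_{<K}$. By (4),

$$\bar\mu_{t'}(e)\le\max\{\bar\mu_s(e),\nu\}\le\bar\mu_s(e)+o(1).$$

Also, $D_{t'}(e)\le D_s(e)\sqrt{\log t'/\log s}=D_s(e)+o(1)$. By (F2) and (3), $U_{t'}(e)\le\mu_K+o(1)<u$, uniformly in $t'$. Induction on $t'$ gives $U_t(e)<u$ for all large $t$.

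So the first $K-1$ positions eventually stop changing, and $m_t(e)\to\nu$. From then on, $e$ is listed only if $U_t(e)\ge U_t(a_K)$, which requires

$$N_t(e)\le\frac{(1.5+o(1))\log t}{(\mu_K-\nu)^2}.$$

By (F1), $e$ is listed $O(\log n)$ times in $n$ steps. For large $t$, the list differs from $A$ only when an outsider is listed. This completes the proof of Theorem 1. ∎

## B Proof of Theorem 2

Theorem 1 applies in all three cases. In case (c), given the $\xi_e$, the mean feedback is $\mu(e\mid S)=(1-\epsilon)\Delta(e\mid S)+\epsilon\xi_e$. It satisfies Assumption 1, and it satisfies Assumption 2 almost surely.

Let $A$ be the stable limit. By the strong law for bounded martingale differences, the limiting click rate is $f(A)$. Let $\Delta_k=\Delta(a_k\mid A_{<k})$ and $\gamma=\min_k\Delta_k$. Since $\sum_k\Delta_k=f(A)$, we have $\gamma\le f(A)/K$. We claim that

$$\Delta(e\mid A_{<K})\le\gamma+\eta\qquad\text{for all }e\notin A_{<K},$$

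where $\eta=0$ in cases (a) and (b), and $\eta=2\epsilon$ in case (c).

Stability gives $\mu(e\mid A_{<K})\le\mu_k$ for every $k$. In case (b), this is the claim. In case (a), multiply it by the inequality $1-f(A_{<K})\le1-f(A_{<k})$. In case (c), it gives $\Delta(e\mid A_{<K})\le\Delta_k+\epsilon/(1-\epsilon)$.

Let $A^*$ be an optimal set. A union bound gives

$$f^*\le f(A_{<K})+\sum_{e\in A^*\setminus A_{<K}}\Delta(e\mid A_{<K})\le f(A)-\gamma+K(\gamma+\eta)\le\frac{2K-1}Kf(A)+K\eta.\qquad∎$$

## C Proof of Theorem 3

**Every stable list is a possible limit.** Fix a stable list $A$. Say that a list *conforms* if it starts with $a_1,\dots,a_{K-1}$. Define an auxiliary instance with independent attractions. Item $a_k$ has attraction probability $h(a_k\mid A_{<k})$, and each $e\notin A$ has probability $h(e\mid A_{<K})$. On a conforming list, the click has the same distribution in both instances.

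The auxiliary probabilities are distinct and lie in $(0,1)$. So the auxiliary instance satisfies Assumptions 1 and 2, and $A$ is its only stable list. By Theorem 1, CascadeUCB1 almost surely shows only conforming lists there from some step on. There are countably many finite click histories. Hence there is one after which all lists conform with positive probability.

This history also has positive probability in the original instance, because $0<h<1$. After it, we couple the two runs until the first list that does not conform. So in the original instance, with positive probability, all later lists conform. On this event, the limit is a stable list that starts with $a_1,\dots,a_{K-1}$. The only such list is $A$.

**The constant is tight.** Let topics be present independently, where a topic of *rate* $r$ has probability $1-\exp(-r)$. An item is attractive exactly when one of its topics is present. Take $2K-1$ main topics with rates

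$$\alpha+\alpha^2>r_1>\dots>r_{2K-1}>\alpha.$$

Item $j\le2K-2$ has main topic $j$. Item $2K-1$ has the main topics $1,\dots,K-1$ and $2K-1$. Every item also has a private topic, whose rate is positive and smaller than every gap $r_j-r_{j+1}$. Choose all rates to be linearly independent over the rationals.

Here $h(e\mid S)=1-\exp(-r)$, where $r$ is the total rate of the topics of $e$ that $S$ does not cover. Assumption 1 is immediate. Assumption 2 follows from the private topics and linear independence.

The list $A=(1,\dots,K)$ is stable, because item $2K-1$ has only one uncovered main topic below $A_{<K}$. As $\alpha\to0$, we have $f(A)=(K+o(1))\alpha$. The $K$ items $K,\dots,2K-1$ cover all main topics, so $f^*\ge(2K-1-o(1))\alpha$. The result follows from the first part for small $\alpha$. ∎

## D Proof of Theorem 4

Write $p_e=x_e^\top\theta$. The features span $\mathbb R^d$, so $\theta$ is bounded. We may assume that $p_e<1$ for all $e$. Otherwise, we prove the result for $(1-\delta)\theta$ and let $\delta\to0$ along a sequence on which the resulting set is constant. We may also assume that $f^*>0$, since otherwise any vector with distinct scores works.

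Let $\mathcal Y=\{y\in[0,1]^E:\sum_ey_e=K\}$, and define

$$v(y)=\prod_e(1-y_ep_e),\qquad F(y)=\mathbb E[1-v(y)],\qquad\vartheta(y)=\mathbb E[v(y)\,\theta].$$

**A fixed point.** Consider the map that adds $x_e^\top\vartheta(y)$ to each $y_e$ and projects the result onto $\mathcal Y$. It is continuous, so Brouwer's theorem gives a fixed point $y$. This point maximizes $\sum_ey'_e\,x_e^\top\vartheta(y)$ over $y'\in\mathcal Y$.

Let $A^*$ be an optimal set, and write $v=v(y)$, $s=\sum_ey_ep_e$, and $s^*=\sum_{e\in A^*}p_e$. The maximizing property gives $\mathbb E[v(s^*-s)]\le0$. We also have $s\le-\log v$, and convexity gives $\exp(-s^*)\ge v(1-s^*-\log v)$. Therefore

$$F(y)\ge\mathbb E[1-v+v(s^*-s)]\ge\mathbb E[1-v+v(s^*+\log v)]\ge\mathbb E[1-\exp(-s^*)].$$

By concavity and a union bound, the right side is at least $(1-1/e)\,\mathbb E[\min\{1,s^*\}]\ge(1-1/e)f^*$.

**Rounding.** Let $\lambda$ be the $K$-th largest score $x_e^\top\vartheta(y)$. Items with a larger score have $y_e=1$, and items with a smaller score have $y_e=0$. So all fractional coordinates belong to the set $J$ of items with score $\lambda$.

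The function $F$ is convex along any direction that moves mass from one coordinate to another. While $y$ is fractional, it has at least two fractional coordinates. We move mass between them, without decreasing $F$, until one becomes integral. This process ends with a set $A$ of $K$ items such that $f(A)\ge F(y)$. The set contains all items with a score above $\lambda$ and none with a score below it.

**Separation.** Let $\vartheta_0$ be the value of $\vartheta(y)$ at the fixed point. Since $v>0$ and $f^*>0$, some score $\mathbb E[vp_e]$ is positive, so $\vartheta_0\ne0$. The features of $J$ therefore lie on an affine hyperplane. By assumption, there are at most $d$ of them, and they are affinely independent.

Hence some affine function $x\mapsto x^\top\zeta+b$ equals one on $J\cap A$ and zero on $J\setminus A$. For small $\delta>0$, the vector $\vartheta=\vartheta_0+\delta\zeta$ gives every item of $A$ a strictly larger score than every other item. ∎
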